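# The exact information matrix for model selection inference in semiparametric problems with a rough nuisance function

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Claeskens & Carroll (2007) obtained the limit law of model-averaged estimators when the likelihood contains a twice differentiable function of one scalar covariate. Their law is governed by the semiparametric information bound. We let that covariate have any dimension $d$. The unknown function and the conditional density of the other covariates may have any known Hölder smoothness, $s>0$ and $t>0$ respectively. For a smooth likelihood with a fixed number of parameters, we identify the matrix that replaces the information bound. It is a step function of $(s,t,d)$, defined by projecting the score off higher derivatives of the density, and it can be smaller than the classical bound while remaining nonsingular. Under identifiability and nonsingularity conditions, we construct estimators for which the model averaging theory holds with this matrix. Conversely, every family of limit laws that is stable under small Hölder perturbations arises from a rule in the normal experiment with the same matrix. Both statements include the values of $(s,t,d)$ at which the matrix jumps.

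*Some key words:* Akaike information criterion; Frequentist model averaging; Hölder class; Jackknife; Limit experiment; Projected score; Semiparametric model.

## 1. INTRODUCTION

Suppose that, given covariates $Z$ and $X$, a response $Y$ has density
$$
f\{y\mid Z,\beta,\theta(X)\},\tag{1}
$$
where $f$ is known but the vector $\beta$ and the real function $\theta$ are not. We want to select or average over submodels for $\beta$, and then to make inference about a focus parameter $\mu(\beta)$.

Claeskens & Carroll (2007) transferred the parametric theory of Hjort & Claeskens (2003) to (1), with the semiparametric information bound in the role of the Fisher information. They took $X$ scalar and $\theta$ twice differentiable, and anticipated the same conclusions for multivariate $X$. Zhang & Liang (2011) treated generalized additive partial linear models with smooth univariate components. Claeskens & Hjort (2026) give a recent account of the framework.

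Here $X$ has dimension $d$, the function $\theta$ has smoothness $s$, and the conditional density of $Z$ has smoothness $t$ in $x$. We show that the problem is governed by a matrix $\mathcal I_{k,l}$, where
$$
k=\max\Big(0,\Big\lfloor\frac{d/2-t}{s}\Big\rfloor\Big),\qquad l=\max\Big(1,\Big\lfloor\frac d{2s}\Big\rfloor\Big).\tag{2}
$$
The classical bound is $\mathcal I_{0,1}$. Under identifiability and nonsingularity conditions, Theorems 1 and 3 establish the model averaging theory with $\mathcal I_{k,l}$ for all $s,t>0$. Theorem 2 shows that no procedure with a stable limit law has more information. Throughout, $f$ is infinitely differentiable in its parameters and the derivatives of $\log f$ have moments of all orders. This asks more of the known function $f$ than Claeskens & Carroll do, and our estimator differs from their kernel profile estimator.

That an information bound may be unattainable goes back to Ritov & Bickel (1990). First-order methods (Severini & Wong, 1992; Chernozhukov et al., 2018) typically require nuisance estimators that converge faster than $n^{-1/4}$. For doubly robust functionals, Robins et al. (2008, 2009) and Liu et al. (2017) located the root-$n$ threshold at $s+t=d/2$, and Zhang et al. (2026) extend their higher-order methods to general treatment models. Our main concern is what happens below such thresholds. In (1) the root-$n$ rate can survive there, with a different information matrix.

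The closest work on this question is that of Bonhomme et al. (2024). They combine the projected scores of Small & McLeish (1989) and Waterman & Lindsay (1996) with the higher-order orthogonality of Mackey et al. (2018). A score of order $j$ gives root-$n$ inference if the nuisance error is $o(n^{-1/(2j+2)})$. When $s\le d/2$ and $\theta$ is estimated at the rate $n^{-s/(2s+d)}$, this calls for $j\ge l+1$, and so yields at most $\mathcal I_{l+1,l+1}\le\mathcal I_{k,l}$. In a generalized linear regression with known dispersion the former matrix is zero. We know of no earlier result that determines the attainable information in (1) for all $(s,t,d)$.

Apart from projected scores, we borrow two devices. The first is the higher-order jackknife of Schucany et al. (1971); see Dhaene & Jochmans (2015) and Lin et al. (2024) for jackknife corrections with many nuisance parameters. The second is the use of random perturbations on small cubes (Robins et al., 2009), with priors whose moments are prescribed (Lepski et al., 1999).

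## 2. DEFINITIONS AND MODEL ASSUMPTIONS

The data are $n$ independent copies of $O=(Y,Z,X)$, with law $P$. The covariate $X\in[0,1]^d$ has density $f_X$, which need not be continuous. Given $X=x$, the covariate $Z$ has density $f_Z(z\mid x)$ with respect to a measure $\nu$. With $\|\cdot\|_s$ denoting the Hölder norm of order $s$, we assume that
$$
\|\theta\|_s<\infty,\qquad \int\|f_Z(z\mid\cdot)\|_t\,\nu(dz)<\infty .
$$
The parameter $\beta$ lies in a known compact box $B\subset\mathbb R^p$, and $\theta$ takes values in a known compact interval $V$. Conditions A1–A4 in the Appendix give the details.

Put $\mathcal L=\log f(y\mid z,\beta,v)$, and write $\mathcal L_\beta$ and $\mathcal L_\theta$ for its derivatives in $\beta$ and $v$. Let
$$
H_j=f^{-1}\,\partial^jf/\partial v^j ,
$$
so that $H_1=\mathcal L_\theta$. Evaluate these functions at the true parameters, and consider the closure in $L^2(P)$ of the space of sums
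$$
\sum_{j=1}^k\eta_j(Z,X)H_j+\sum_{j=k+1}^l\eta_j(X)H_j\tag{3}
$$
with square-integrable coefficients. Let $\psi_P$ be the residual of $\mathcal L_\beta$ after coordinatewise projection on to this space, and define
$$
\mathcal I_{k,l}(P)=E(\psi_P\psi_P^{\rm T}).
$$
This matrix decreases as $k$ or $l$ increases. We drop the subscripts when they are given by (2).

Under Condition A4 the projection is explicit. For fixed $(z,\beta,v)$, regress $\mathcal L_\beta$ and $(H_{k+1},\dots,H_l)^{\rm T}$ on $H_1,\dots,H_k$ under the density $f(\cdot\mid z,\beta,v)$. Call the residuals $\tilde{\mathcal L}_\beta$ and $\tilde H$; they are known functions. Set
$$
\Gamma_1=\int\tilde{\mathcal L}_\beta\tilde H^{\rm T}f\,dy,\qquad \Gamma_2=\int\tilde H\tilde H^{\rm T}f\,dy,\qquad\Gamma(z,\beta,v)=(\Gamma_1,\Gamma_2).
$$
Let $\bar\Gamma(x,\beta,v)=E\{\Gamma(Z,\beta,v)\mid X=x\}$ and $\mathcal G(x,\beta,v)=\bar\Gamma_1\bar\Gamma_2^{-1}$. With
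$$
\psi(y,z;\beta,v,g)=\tilde{\mathcal L}_\beta-g\tilde H,
$$
we have $\psi_P=\psi[Y,Z;\beta,\theta(X),\mathcal G\{X,\beta,\theta(X)\}]$. If $k=l$, all terms involving $\tilde H$, $\Gamma$ or $g$ are absent.

Fix a law $P_0$ with components $(\beta_0,\theta_0,f_{Z,0},f_X)$, and a radius $r_0>0$, which may be arbitrarily small. A *local sequence with index* $b\in\mathbb R^p$ is a sequence of laws $P_n$ with the same $f_X$ and with $\beta_n=\beta_0+b/\sqrt n$, such that
$$
\|\theta_n-\theta_0\|_s+\int\|(f_{Z,n}-f_{Z,0})(z\mid\cdot)\|_t\,\nu(dz)\le r_0,
$$
$$
\sup_x\Big\{|\theta_n(x)-\theta_0(x)|+\int|f_{Z,n}-f_{Z,0}|(z\mid x)\,\nu(dz)\Big\}\to0 .
$$
A distributional approximation that is uniform over a Hölder neighbourhood of $P_0$ must hold along all such sequences.

For model selection we split $\beta=(\alpha,\gamma)$, with $\gamma\in\mathbb R^q$, and take $\beta_0=(\alpha_0,0_q)$ and $b=(b_\alpha,\delta)$. The local misspecification assumption of Claeskens & Carroll is the case in which only $\gamma_n=\delta/\sqrt n$ varies with $n$.

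## 3. ASYMPTOTIC RESULTS

### 3.1. Introduction

The two indices in (2) come from two different terms in the bias of $\psi$. Let $\mathcal I(x)=E(\psi_P\psi_P^{\rm T}\mid X=x)$.

**LEMMA 1.** *Assume Conditions A1, A2 and A4. Put $\Delta=\beta'-\beta$, $e=v-\theta(x)$ and $e_g=|g-\mathcal G(x,\beta',v)|$. Uniformly in $x$, in bounded $g$ and in sufficiently small $(\Delta,e)$,*
$$
E\{\psi(Y,Z;\beta',v,g)\mid X=x\}=-\mathcal I(x)\Delta+O\{|\Delta|(|\Delta|+|e|+e_g)+|e|^{k+1}e_g+|e|^{l+1}\}.
$$

*Proof.* Write the true density as $f\{\beta',\theta(x)\}+[f\{\beta,\theta(x)\}-f\{\beta',\theta(x)\}]$. Expand the first term about $v$ to order $l$, with integral remainder. By Condition A2, its contribution is
$$
\sum_{j=0}^l\frac{(-e)^j}{j!}\iint\psi H_jf\,dy\,f_Z(z\mid x)\,\nu(dz)+O(|e|^{l+1}),
$$
where $H_0=1$ and the integrand is evaluated at $(\beta',v)$. For $j\le k$ the inner integral is zero. For $k<j\le l$ the double integral is a column of $(\mathcal G-g)\bar\Gamma_2$.

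The second term contributes $-E(\psi\mathcal L_\beta^{\rm T}\mid X=x)\Delta+O(|\Delta|^2)$. The conditional $L^2$ norm of $\psi-\psi_P$ is $O(|\Delta|+|e|+e_g)$, and $E(\psi_P\mathcal L_\beta^{\rm T}\mid X=x)=\mathcal I(x)$. $\square$

Polynomial approximation on cubes of side $h$ therefore causes a bias of order $h^{\bar s}$, where
$$
\bar s=\min\{(k+1)s+t,\ (l+1)s\}>d/2 .
$$
This is negligible if $h$ is close enough to $n^{-1/d}$. Fits on such small cubes are noisy, and we remove the bias caused by the noise with a jackknife.

Choose constants $\kappa$ and $\lambda$, and integers $J$ and $N$, such that
$$
\frac d{2\bar s}<\kappa<1,\quad J>\frac1{2(1-\kappa)},\quad 0<\lambda<\min\Big\{\frac18,\frac{1-\kappa}2,\frac{\kappa\min(s,t,1)}{2d}\Big\},\quad N\ge\frac1{2\lambda}.\tag{4}
$$
Divide $[0,1]^d$ into $K=h^{-d}$ equal cubes, called cells, with $h^{-1}=\lceil n^{\kappa/d}\rceil$. In each cell, let $\chi(x)$ be the vector of monomials of degree at most $\lceil\max(s,t)\rceil$, in coordinates rescaled to the unit cube. Let $m$ be the largest multiple of $J!$ not exceeding $n/(K\log^2n)$.

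Split the data into a pilot sample, $N$ training samples and $N$ evaluation samples. Each has size $n_0=\lfloor n/\log n\rfloor$, except the last evaluation sample, which contains the remaining $n-2Nn_0$ observations.

*Step 1.* On each cube of a grid with side $1/\lceil n^{1/(2d)}\rceil$, maximize the pilot loglikelihood over constants $(\beta,v)\in B\times V$. Let $\beta'$ be the estimate of $\beta$ from the first cube. For each cell $A$, let $v_A$ be the fitted value of $v$ at its centre.

*Step 2.* Take an unused training sample. For each cell $A$ and each $j=1,\dots,J$, use the first $m/j$ observations in $A$ to solve
$$
\sum_i\chi(X_i)\,\mathcal L_\theta\{Y_i,Z_i,\beta',v_A+\vartheta^{\rm T}\chi(X_i)\}=0,\qquad|\vartheta|\le1/\log n .
$$
Take $\vartheta=0$ unless there is a unique solution and its fitted values on $A$ lie in $V$. Put $\hat\theta_j(x)=v_A+\vartheta^{\rm T}\chi(x)$.

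With the same observations, regress $\Gamma(Z_i,\beta',v)$ on $\chi(X_i)$ by least squares. Evaluate the fit at $x$ and $v=\hat\theta_j(x)$ to obtain $(\hat\Gamma_1,\hat\Gamma_2)$. Put $\hat g_j(x)=\hat\Gamma_1\hat\Gamma_2^{-1}$, or zero if this is undefined or has norm above $\log n$. Define
$$
\hat\psi(y,z,x)=\sum_{j=1}^J(-1)^{j-1}\binom Jj\,\psi\{y,z;\beta',\hat\theta_j(x),\hat g_j(x)\}.\tag{5}
$$

*Step 3.* Let $\mathbb P$ denote the average over an unused evaluation sample. Put $\hat{\mathcal I}=\mathbb P(\hat\psi\hat\psi^{\rm T})$, and replace $\beta'$ by $\beta'+\hat{\mathcal I}^{-1}\mathbb P\hat\psi$.

Steps 2 and 3 are performed $N$ times, and $(\hat\beta,\hat{\mathcal I})$ denotes the final result. It may be defined arbitrarily if a step cannot be carried out, an event whose probability tends to zero.

### 3.2. Main results

The first theorem says that $\mathcal I_{k,l}$ is attained.

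**THEOREM 1.** *Let $s,t>0$ and $d\ge1$. Along any sequence of laws $P_n$ that satisfy Conditions A1–A4 with common constants,*
$$
n^{1/2}(\hat\beta-\beta_n)=\mathcal I(P_n)^{-1}n^{-1/2}\sum_{i=1}^n\psi_{P_n}(O_i)+o_P(1),\qquad\hat{\mathcal I}=\mathcal I(P_n)+o_P(1).
$$
*If $P_0$ satisfies Conditions A1–A4, then along every local sequence these expansions hold, $\mathcal I(P_n)\to\mathcal I(P_0)$, and $n^{1/2}(\hat\beta-\beta_n)\to N\{0,\mathcal I(P_0)^{-1}\}$ in distribution.*

From now on $\mathcal I=\mathcal I(P_0)$, unless another law is specified. Estimators after model selection are not regular in $\gamma$, so the converse has to allow limit laws that depend arbitrarily on $b$. By the *normal experiment* we mean one observation $U\sim N(\mathcal Ib,\mathcal I)$, with $b$ unknown. A *rule* is a possibly randomized function of $U$.

**THEOREM 2.** *Let $s,t>0$ and $d\ge1$, and let $P_0$ satisfy Conditions A1 and A2. The matrix $\mathcal I$ may be singular. Let $T_n$ be statistics with values in a fixed Euclidean space.*

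(i) *Suppose that, for each $b$, the law of $T_n$ has the same limit $R_b$ along all local sequences with index $b$. Then there is one rule in the normal experiment whose law is $R_b$ for every $b$.*

(ii) *Suppose that $k=0$ or $ks+t<d/2$, and that $l=1$ or $ls<d/2$. With no assumption on $T_n$, there is a rule with values in the one-point compactification, and with laws $R_b$, such that*
$$
\sup_{(P_n)}\ \limsup_{n\to\infty}E_{P_n}\varrho(T_n)\ge\int\varrho\,dR_b
$$
*for every $b$ and every nonnegative lower semicontinuous loss $\varrho$ on the compactification. The supremum is over local sequences with index $b$.*

Under Conditions A1–A4 the two theorems match. By Theorem 1, any almost everywhere continuous function of $U$ is reproduced in the limit by applying it to $\mathcal I\,n^{1/2}(\hat\beta-\beta_0)$.

**COROLLARY 1.** *Let $P_0$ satisfy Conditions A1 and A2. If an estimator $\check\beta$ satisfies $n^{1/2}(\check\beta-\beta_n)\to N(0,\Sigma_0)$ in distribution along all local sequences, then $\mathcal I_{k,l}$ is nonsingular and $\Sigma_0\ge\mathcal I_{k,l}^{-1}$. Under Conditions A1–A4, the classical covariance $\mathcal I_{0,1}^{-1}$ is attainable in this sense if and only if $\mathcal I_{k,l}=\mathcal I_{0,1}$.*

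*Proof.* Apply Theorem 2(i) to $n^{1/2}(\check\beta-\beta_0)$. The resulting rule $T$ has law $N(b,\Sigma_0)$, so $b=E_0\{T\exp(b^{\rm T}U-b^{\rm T}\mathcal Ib/2)\}$. Differentiation at zero shows that $E_0(TU^{\rm T})$ is the identity. Hence $\mathcal I$ is nonsingular, and $\Sigma_0-\mathcal I^{-1}={\rm cov}_0(T-\mathcal I^{-1}U)\ge0$. The last assertion follows from $\mathcal I_{k,l}\le\mathcal I_{0,1}$ and Theorem 1. $\square$

## 4. MODEL AVERAGING AND INFERENCE

### 4.1. Model selection weights

For $S\subset\{1,\dots,q\}$, model $S$ imposes $\gamma_j=0$ for $j\notin S$. In place of the profile loglikelihood we use
$$
\ell_n(\beta)=-\tfrac n2(\beta-\hat\beta)^{\rm T}\hat{\mathcal I}(\beta-\hat\beta).
$$
Let $\hat\beta_S$ maximize $\ell_n$ in model $S$, and put ${\rm AIC}_S=2\ell_n(\hat\beta_S)-2|S|$.

Write $\Sigma$ for the $\gamma\gamma$ block of $\mathcal I^{-1}$. Let $G_S$ be the projection on to the vectors supported by $S$, orthogonal in the inner product given by $\Sigma^{-1}$. Hats denote the versions computed from $\hat{\mathcal I}$. Maximizing first over $\alpha$ gives
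$$
\hat\alpha_S=\hat\alpha+\hat{\mathcal I}_{\alpha\alpha}^{-1}\hat{\mathcal I}_{\alpha\gamma}(\hat\gamma-\hat\gamma_S),\qquad\hat\gamma_S=\hat G_S\hat\gamma .\tag{6}
$$
With $\hat\delta=n^{1/2}\hat\gamma$, Theorem 1 then yields
$$
{\rm AIC}_S-{\rm AIC}_\emptyset=\hat\delta^{\rm T}\Sigma^{-1}G_S\hat\delta-2|S|+o_P(1).
$$

We consider weights $\hat c_S$ that sum to one and satisfy
$$
\hat c_S=c_S(\hat\delta)+o_P(1),\qquad c_S\text{ continuous almost everywhere}.\tag{7}
$$
Weights proportional to $\exp({\rm AIC}_S/2)$ have this form. So does selection by AIC, because distinct models give distinct polynomials in $\hat\delta$, and ties therefore occur on a Lebesgue null set.

### 4.2. Limit results and confidence sets

Let $\mu$ be continuously differentiable near $\beta_0$, with gradient $\mu_\beta=(\mu_\alpha,\mu_\gamma)$ there. Put
$$
\omega=\mathcal I_{\gamma\alpha}\mathcal I_{\alpha\alpha}^{-1}\mu_\alpha-\mu_\gamma,\qquad\hat\mu=\sum_S\hat c_S\,\mu(\hat\beta_S).
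$$
The next result extends Theorem 6 of Claeskens & Carroll (2007) to every dimension and smoothness.

**THEOREM 3.** *Let $s,t>0$ and $d\ge1$. Let $P_0$ satisfy Conditions A1–A4 with $\beta_0=(\alpha_0,0_q)$, and let the weights satisfy (7). Along every local sequence with index $(b_\alpha,\delta)$,*
$$
n^{1/2}\{\hat\mu-\mu(\beta_n)\}\to\Lambda_0+\omega^{\rm T}\Big\{\delta-\sum_Sc_S(D)G_SD\Big\}
$$
*in distribution. Here $\Lambda_0\sim N(0,\mu_\alpha^{\rm T}\mathcal I_{\alpha\alpha}^{-1}\mu_\alpha)$ and $D\sim N(\delta,\Sigma)$ are independent, and $\mathcal I=\mathcal I_{k,l}$.*

*If other submodel estimators satisfy this conclusion for all foci and weights, with a positive definite matrix $\mathcal I'$ in place of $\mathcal I$, then $\mathcal I'\le\mathcal I_{k,l}$.*

*Proof.* Let $M_n=n^{-1/2}\sum_i\psi_{P_n}(O_i)$, which converges in distribution to $M\sim N(0,\mathcal I)$. By Theorem 1, $\hat\delta$ converges jointly with $M_n$ to $D=\delta+(\mathcal I^{-1}M)_\gamma$. The vector $D$ is independent of $M_\alpha$, since ${\rm cov}(\mathcal I^{-1}M,M)$ is the identity. Theorem 1 and (6) give
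$$
n^{1/2}(\hat\alpha_S-\alpha_n)=\mathcal I_{\alpha\alpha}^{-1}\{M_{n,\alpha}+\mathcal I_{\alpha\gamma}(\delta-G_S\hat\delta)\}+o_P(1).
$$
By the delta method,
$$
n^{1/2}\{\mu(\hat\beta_S)-\mu(\beta_n)\}=\mu_\alpha^{\rm T}\mathcal I_{\alpha\alpha}^{-1}M_{n,\alpha}+\omega^{\rm T}(\delta-G_S\hat\delta)+o_P(1).
$$
Sum over $S$ with the weights, and apply the continuous mapping theorem.

For the last assertion, give all weight to the full model and let $\mu$ range over linear functions. The full-model estimator then has limit $N\{0,(\mathcal I')^{-1}\}$, and Corollary 1 applies. $\square$

Let $z_u$ be the upper $u$ point of the standard normal distribution. The same expansions show that the interval
$$
\hat\mu-\hat\omega^{\rm T}\Big(\hat\gamma-\sum_S\hat c_S\hat\gamma_S\Big)\pm z_u\,(\hat\mu_\beta^{\rm T}\hat{\mathcal I}^{-1}\hat\mu_\beta/n)^{1/2}
$$
has limiting coverage $1-2u$ along every local sequence, provided that $\mu_\beta\ne0$. Indeed, $n^{1/2}$ times the error of its centre converges to $\Lambda_0+\omega^{\rm T}(\delta-D)=\mu_\beta^{\rm T}\mathcal I^{-1}M$. As Kabaila & Leeb (2006) observed in the parametric case, this construction agrees to first order with the full-model interval.

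## 5. EXAMPLES

We first consider variable selection for a scale function, in the model
$$
Y=\theta(X)+\exp(\alpha+\gamma^{\rm T}Z)\,\epsilon .
$$
The error $\epsilon$ is standard logistic and independent of the covariates. Assume Condition A1, that $Z$ is bounded, and that ${\rm cov}(Z\mid X=x)$ is uniformly positive definite. Put $Z_*=(1,Z^{\rm T})^{\rm T}$ and $u=\tanh(\epsilon/2)$, which is uniform on $(-1,1)$.

For fixed $z$, the function $H_j$ is a mean-zero polynomial in $u$ of exact degree $j$. Hence $H_1,\dots,H_j$ span the same space as the Legendre polynomials $\mathrm P_1(u),\dots,\mathrm P_j(u)$. The score is $\mathcal L_\beta=Z_*(2u\,{\rm artanh}\,u-1)$.

Legendre's equation and integration by parts give $\int_{-1}^1\mathrm P_j(u)\,{\rm artanh}\,u\,du=2/\{j(j+1)\}$ for odd $j$. By the three-term recurrence,
$$
E\{(2u\,{\rm artanh}\,u-1)\mathrm P_j(u)\}=\frac2{(j-1)(j+2)}
$$
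for even $j\ge2$, and the expectation is zero for odd $j$. Since $E\,\mathrm P_j^2=1/(2j+1)$, the variance that remains after the first $r$ polynomials are removed is
$$
\iota_r=\frac43\sum_{j>r,\ j\text{ even}}\Big\{\frac1{(j-1)^2}-\frac1{(j+2)^2}\Big\}>0 .
$$
Thus $\iota_0=\iota_1=(\pi^2+3)/9\approx1.430$, $\iota_2=\iota_3\approx0.180$ and $\iota_4=\iota_5\approx0.069$. At $\gamma=0$ the $H_j$ do not depend on $z$, and projecting each Legendre component separately gives
$$
\mathcal I_{k,l}=\iota_k\,E\{{\rm cov}(Z_*\mid X)\}+\iota_l\,E\{E(Z_*\mid X)E(Z_*\mid X)^{\rm T}\}.\tag{8}
$$

Condition A2 holds with envelopes polynomial in $|y|$. Condition A3 holds because the Kullback–Leibler divergence in this location-scale family is bounded below, on compact sets, by a multiple of the squared parameter distance. Condition A4 follows from the linear independence of the $H_j$ and from (8). Theorem 3 therefore applies for every $(s,t,d)$, and the information has infinitely many steps in each index.

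These steps change which model is preferable. Let $q=1$ and $\omega\ne0$, and let $Z$ be independent of $X$ under $P_0$. The reduced model has a smaller mean squared error in the limit law than the full model exactly when
$$
\delta^2<\Sigma=1/\{\iota_k{\rm var}(Z)\}.
$$
The range of such $\delta$ widens by a factor of about $2.8$ when $k$ passes from 1 to 2. For $s=t=2$ this happens at $d=12$, while information about $\alpha$ is first lost at $d=8$.

Next consider partially linear logistic regression, with success probability $\pi$ given by ${\rm logit}\,\pi=Z^{\rm T}\beta+\theta(X)$ and with bounded $Z$. Here $\mathcal L_\beta=Z(Y-\pi)$, and $H_j$ is $Y-\pi$ times a polynomial in $\pi$ of exact degree $j-1$. If $k\ge1$, then $\mathcal I_{k,l}=0$.

If $k=0$, regress $Z$ on $1,\pi,\dots,\pi^{l-1}$, conditionally on $X$ and with weights $\pi(1-\pi)$. The matrix $\mathcal I_{0,l}$ is the weighted second moment of the residual. Since $\pi$ increases with $Z^{\rm T}\beta$, we have $\mathcal I_{0,2}\ne\mathcal I_{0,1}$ unless $Z^{\rm T}\beta_0$ is a function of $X$. Outside that case, information is lost whenever $s\le d/4$, however large $t$ is.

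## 6. DISCUSSION

The classical indices $(k,l)=(0,1)$ occur exactly when $s>d/4$ and $s+t>d/2$. For $s=t=2$, and under our conditions, the multivariate extension anticipated by Claeskens & Carroll thus holds for $d\le7$. For $d\ge8$ it cannot hold in general along all local sequences, and Theorem 3 gives its replacement whenever Conditions A1–A4 hold.

Theorem 2 applies even if $\theta_0$ and $f_{Z,0}$ are infinitely smooth. The loss of information is the price of validity over a Hölder neighbourhood, and we make no claim that it is unavoidable at one fixed pair of nuisance functions.

The estimator requires $s$ and $t$ to be specified. It was designed to prove attainability, and we have not studied it in finite samples. Additive structure, growing $q$, and the slower rates that may arise when $\mathcal I_{k,l}$ is singular are not treated here.

## APPENDIX

### *Technical details*

*Regularity conditions.* The constants $c_0$ and $C_0$ are positive.

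*Condition A1.* We have $c_0\le f_X\le C_0$, $\|\theta\|_s\le C_0$ and $\int\|f_Z(z\mid\cdot)\|_t\,\nu(dz)\le C_0$. The points $\beta$ and $\theta(x)$ are at distance at least $c_0$ from the boundaries of $B$ and $V$.

*Condition A2.* The density $f$ is positive and infinitely differentiable in $(\beta,v)$. For each $j$, a function $F_j(y,z)\ge1$ bounds $\mathcal L$ and its derivatives of order at most $j$ in absolute value on $B\times V$. For every $r$,
$$
\sup_{z,\beta,v}\int F_j(y,z)^rf(y\mid z,\beta,v)\,dy<\infty .
$$

*Condition A3.* For all $x$ and all $(\beta',v)\in B\times V$,
$$
E[\mathcal L\{Y,Z,\beta,\theta(x)\}-\mathcal L(Y,Z,\beta',v)\mid X=x]\ge c_0\{|\beta'-\beta|^2+|v-\theta(x)|^2\}.
$$

*Condition A4.* The following matrices, when present, have all eigenvalues at least $c_0$:

- the covariance of $(H_1,\dots,H_k)$ under $f(\cdot\mid z,\beta',v)$, for all $(z,\beta',v)$;
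- the matrix $\bar\Gamma_2\{x,\beta,\theta(x)\}$, for all $x$;
- the matrix $\mathcal I_{k,l}(P)$.

Condition A2 justifies differentiation under integrals in $y$. Together with Condition A4, it shows that $\Gamma$ has bounded derivatives of every order in $(\beta,v)$. It also shows that $\tilde{\mathcal L}_\beta$, $\tilde H$ and their derivatives have envelopes with all moments. Condition A3 implies that the conditional information for $(\beta,v)$ given $X$ has eigenvalues at least $2c_0$.

If $P_0$ satisfies these conditions, so does every local sequence for large $n$, with adjusted constants. For Condition A1 this is immediate. For Condition A4 it follows from the formulae of §2 by continuity, which also gives $\mathcal I(P_n)\to\mathcal I(P_0)$. For Condition A3, continuity of the conditional information and the bound on third derivatives give the inequality in a ball of fixed radius about the true parameters. Outside that ball, the left-hand side changes by $o(1)$ uniformly.

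We repeatedly use one moment bound. Let $\bar W_m$ be the average of $m$ independent copies of a smooth random function $W$ on a fixed ball or box, whose derivatives have envelopes with all moments. In any $C^j$ norm,
$$
E\|\bar W_m-EW\|^r\le C_rm^{-r/2}\qquad(r\ge2).\tag{A1}
$$
For $r$ above the dimension of the domain, Sobolev's inequality bounds the norm by the $L^r$ norms of the derivatives of order at most $j+1$. Fubini's theorem and the Marcinkiewicz–Zygmund inequality then give (A1). Smaller $r$ follow by Jensen's inequality.

*Asymptotic theory for the nonparametric part of the model.* In Lemmas A1 and A2 and the proof of Theorem 1, we assume Conditions A1–A4. We write $P$, $\beta$, $\theta$ and $\mathcal I$ for the quantities belonging to $P_n$. Put $\varepsilon_n=n^{-\lambda}$. By (4), both $h^{\min(s,t,1)}$ and $m^{-1/2}$ are smaller than $\varepsilon_n$ by a power of $n$, and
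$$
h^{\bar s}+m^{-J}=o(n^{-1/2}).\tag{A2}
$$

**LEMMA A1.** *With probability tending to one, the pilot estimates satisfy $|\beta'-\beta|\le\varepsilon_n$ and $\max_A\sup_{x\in A}|v_A-\theta(x)|\le\varepsilon_n$.*

*Proof.* With probability tending to one, every pilot cube contains at least $n^{1/2}/\log^2n$ observations. Condition on the cube memberships, and apply (A1) and a union bound. For any $\lambda'>0$, with probability tending to one, the average loglikelihood in every cube is within $n^{-1/4+\lambda'}$ of its expectation, uniformly on $B\times V$.

Compare the maximizer with $\{\beta,\theta(x_0)\}$, where $x_0$ is the centre of the cube. The average Kullback–Leibler divergence at the latter point is $O(n^{-\min(s,1)/d})$. By Condition A3, the squared errors of the maximizer are $O(n^{-\min(s,1)/d}+n^{-1/4+\lambda'})$, which is $o(\varepsilon_n^2)$ for small $\lambda'$. Finally, $\theta$ varies by $o(\varepsilon_n)$ on each pilot cube and on each cell. $\square$

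**LEMMA A2.** *Let $\beta'$ and the $v_A$ be nonrandom and satisfy the bounds in Lemma A1, and put $\Delta=\beta'-\beta$. Uniformly over such values, the function (5) satisfies*
$$
\int|\hat\psi-\psi_P|^2dP=O_P(\varepsilon_n^2),\qquad\int\hat\psi\,dP=-\mathcal I\Delta+O(\varepsilon_n|\Delta|)+o_P(n^{-1/2}).
$$

*Proof.* With probability tending to one, every cell contains at least $m$ training observations. Condition on cell memberships with this property. The observations used in cell $A$ are then independent with law $P(\cdot\mid X\in A)$, and different cells are independent. All constants below are uniform in $A$.

*The fits as smooth functions of a mean.* Associate with an observation in $A$ the triple $W=(W_1,W_2,W_3)$, where
$$
W_1(\vartheta)=\chi(X)\mathcal L_\theta\{Y,Z,\beta',v_A+\vartheta^{\rm T}\chi(X)\},\quad W_2=\chi(X)\chi(X)^{\rm T},\quad W_3(v)=\chi(X)\otimes\Gamma(Z,\beta',v).
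$$
Here $v\in V$, and $\vartheta$ ranges over a small fixed ball $\mathcal D$ about zero. Give the two functions their $C^{2J+1}$ norms, and put $w=E(W\mid X\in A)$.

By Condition A1, $w_2$ is uniformly positive definite. The Jacobian of $w_1$ is
$$
-E(\chi\chi^{\rm T}H_1^2\mid X\in A)+O(\varepsilon_n+|\vartheta|),
$$
which is uniformly negative definite on $\mathcal D$. Also $|w_1(0)|\le C\varepsilon_n$.

Hence, for all $w'$ in a ball of small fixed radius about $w$, the field $-w_1'$ is strongly monotone and points outwards on the boundary of $\mathcal D$. It has a unique zero $\vartheta(w')$, and $|\vartheta(w')|\le C(\varepsilon_n+\|w'-w\|)$. The evaluation map $(w',\vartheta)\mapsto w_1'(\vartheta)$ has $2J$ bounded continuous derivatives, and its Jacobian in $\vartheta$ has a bounded inverse. By the implicit function theorem, $\vartheta(w')$ also has $2J$ bounded continuous derivatives.

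Put $v(x,w')=v_A+\vartheta(w')^{\rm T}\chi(x)$. Let $g(x,w')=\Gamma_1'(\Gamma_2')^{-1}$, where
$$
(\Gamma_1',\Gamma_2')=\sum_i\{\chi(x)^{\rm T}(w_2')^{-1}\}_i\,w'_{3,i}\{v(x,w')\}.
$$
We claim that, uniformly for $x\in A$,
$$
|v(x,w)-\theta(x)|\le C(h^s+|\Delta|),\qquad|g(x,w)-\mathcal G\{x,\beta',v(x,w)\}|\le Ch^t.\tag{A3}
$$

For the first bound, choose $\vartheta^\circ$ so that $v_A+\vartheta^{\circ\rm T}\chi$ is a Taylor polynomial of $\theta$, with error $O(h^s)$ on $A$. Then $|\vartheta^\circ|\le C\varepsilon_n$. Since the score has conditional mean zero at the truth, $|w_1(\vartheta^\circ)|\le C(h^s+|\Delta|)$. Strong monotonicity gives the bound.

For the second, fix $v$. The function $\bar\Gamma(\cdot,\beta',v)$ has Hölder norm of order $t$ bounded uniformly in $v$. Its population least squares fit on $\chi$ has error $O(h^t)$ on $A$, because the fit reproduces polynomials and is bounded in the supremum norm. Set $v=v(x,w)$ and use Condition A4.

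After reducing the radius of the ball about $w$, if necessary, $g(x,w')$ also has $2J$ bounded continuous derivatives in $w'$. So does
$$
\Phi_A(w')=E[\psi\{Y,Z;\beta',v(X,w'),g(X,w')\}\mid X\in A].
$$

If $\|\bar W_{m/j}-w\|\le\varepsilon_n$, the fits in Step 2 equal $v(x,\bar W_{m/j})$ and $g(x,\bar W_{m/j})$. By (A3) they are then within $C\varepsilon_n$ of $\theta(x)$ and $\mathcal G\{x,\beta,\theta(x)\}$. By (A1), the complementary event has probability $O(n^{-r})$ for every $r$. On that event, the $j$th term of (5) has $L^2\{P(\cdot\mid X\in A)\}$ norm $O(\log n)$, so the event is negligible in all the moment calculations. The weights in (5) sum to one, and the first assertion follows.

*The mean.* Let $m'=m/j$, and expand $\Phi_A(\bar W_{m'})$ about $w$ to order $2J-1$. By (A1), the remainder has expectation $O(m^{-J})$.

The term of order $r\ge1$ is a bounded $r$-linear form in $\bar W_{m'}-w$. Expand the averages, and group the index tuples by their pattern of coincidences. A pattern in which some index occurs only once has expectation zero. Any other pattern has $i\le r/2$ distinct indices. It contributes
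$$
(m')^{-r}\,m'(m'-1)\cdots(m'-i+1)
$$
times a bounded quantity that does not depend on $m'$. The expectation of the $j$th fitted score, integrated over $P(\cdot\mid X\in A)$, is therefore
$$
\Phi_A(w)+\sum_{i=1}^{J-1}d_{A,i}\,(j/m)^i+O(m^{-J}),
$$
with $d_{A,i}$ independent of $j$.

Since $\sum_{j=1}^J(-1)^{j-1}\binom Jjj^i=0$ for $1\le i<J$, the middle terms cancel in (5). Sum over cells, and apply Lemma 1 with (A3). Recalling that $l\ge1$, we obtain
$$
E\int\hat\psi\,dP=-\mathcal I\Delta+O(\varepsilon_n|\Delta|+h^{\bar s}+m^{-J}).\tag{A4}
$$

*The variance.* By Lemma 1, $|\Phi_A(w')|\le C\varepsilon_n$ whenever $\|w'-w\|\le\varepsilon_n^{1/2}$. The second derivative of $\Phi_A$ is bounded, so Taylor's formula shows that its first derivative at $w$ has norm at most $C\varepsilon_n^{1/2}$.

By (A1), the variance of $\int\hat\psi\,dP(\cdot\mid X\in A)$ is at most $C(\varepsilon_n/m+m^{-2})\le C\varepsilon_n/m$. The cells are independent and have probabilities $O(1/K)$. Hence the variance of $\int\hat\psi\,dP$ is
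$$
O\{\varepsilon_n/(Km)\}=O(\varepsilon_nn^{-1}\log^2n)=o(n^{-1}).
$$
Together with (A2) and (A4), this proves the second assertion. $\square$

*Asymptotic theory for the parametric part of the model.*

*Proof of Theorem 1.* Consider one round, and condition on the data used earlier. Suppose that the bounds of Lemma A1 hold for the current $\beta'$. The evaluation sample is independent of $\hat\psi$ and has size at least $n_0$. Lemma A2, Chebyshev's inequality and the Cauchy–Schwarz inequality give
$$
\mathbb P\hat\psi=\mathbb P\psi_P+\int\hat\psi\,dP+O_P(\varepsilon_nn_0^{-1/2}),\qquad\hat{\mathcal I}=\mathcal I+O_P(\varepsilon_n).
$$
The error after the update is therefore
$$
\Delta+\hat{\mathcal I}^{-1}\mathbb P\hat\psi=\mathcal I^{-1}\mathbb P\psi_P+O_P(\varepsilon_n|\Delta|)+o_P(n^{-1/2}).\tag{A5}
$$

By induction, the error after $j\ge1$ rounds is $O_P(\varepsilon_n^{j+1}+n_0^{-1/2})$. This is $o_P(\varepsilon_n)$, so (A5) applies to the next round. In round $N$ the remainder is $o_P(n^{-1/2})$, because $(N+1)\lambda>1/2$.

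The last evaluation sample omits $o(n)$ observations. Its average of $\psi_P$ thus differs from the full-sample average by $o_P(n^{-1/2})$. The statement about local sequences follows from the remarks after Condition A4 and Lyapunov's central limit theorem. $\square$

For the converse, we show that the directions (3) can be approximated by scores of mixtures of local sequences.

**LEMMA A3.** *Let $P_0$ satisfy Conditions A1 and A2, and let $\zeta>0$. There exist $\tau_0>0$, a subsequence, and priors on $(\theta,f_Z)$ indexed by $\tau\in\mathbb R^p$, $|\tau|\le\tau_0$, with the following properties.*

*Any choice of points from the supports, combined with $\beta_0+b/\sqrt n$, is a local sequence with index $b$. The resulting mixture laws $Q^n_{b,\tau}$ of the sample satisfy*
$$
\log\frac{dQ^n_{b,\tau}}{dQ^n_{0,0}}=\binom b\tau^{\rm T}\Xi_n-\frac12\binom b\tau^{\rm T}\Omega\binom b\tau+o_P(1),\qquad\Xi_n\to N(0,\Omega)\tag{A6}
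$$
*under $Q^n_{0,0}$. The matrix $\mathcal I^\zeta=\Omega_{11}-\Omega_{12}-\Omega_{21}+\Omega_{22}$ is within $\zeta$ of $\mathcal I$. Under the hypothesis of Theorem 2(ii), every fixed $\tau$ is allowed for large $n$.*

*Proof.* Finite sums of products of a bounded function of $z$ and a polynomial in $x$ are dense in $L^2$, and $E(H_j^2\mid Z,X)$ is bounded. We can therefore choose $\mathbb R^p$-valued coefficients $\eta_j$ of this form, free of $z$ for $j>k$, such that
$$
\xi=\sum_{j=1}^l\eta_j(Z,X)H_j
$$
makes ${\rm cov}(\mathcal L_\beta-\xi)$ as close to $\mathcal I$ as we wish. It suffices to obtain (A6) with $\Omega$ arbitrarily close to the joint covariance $\Omega^*$ of $(\mathcal L_\beta,\xi)$.

If $(k,l)=(0,1)$, use the point mass at $(\theta_0+n^{-1/2}\tau^{\rm T}\eta_1,f_{Z,0})$. This gives a smooth parametric family, for which (A6) holds with $\Omega=\Omega^*$ (van der Vaart, 1998, Theorem 7.2). In all other cases $s<d/2$, and
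$$
js\le d/2\quad(1\le j\le l),\qquad js+t\le d/2\quad(1\le j\le k).\tag{A7}
$$

*The priors.* Fix a large $L$, and use new cells of side $h=1/\lceil(Ln)^{1/d}\rceil$, with centres $x_A$. Let $\phi$ be a smooth function with values in $[0,1]$ and compact support in the open unit cube. Choose it to equal one outside a subset of the cube of volume $1/L$. Let $\phi_A$ be its rescaled copy on $A$.

Put $a=\varepsilon h^s$ and $a'=\varepsilon h^t$, where $\varepsilon$ is a small constant. For $x\in A$, define
$$
m_{A,j}(x)=\int\eta_j(z,x_A)f_{Z,0}(z\mid x)\,\nu(dz),\qquad\bar\eta_j(z,x)=\eta_j(z,x_A)-m_{A,j}(x).
$$
Thus $\bar\eta_j=0$ for $j>k$. In each cell take $u\in[-1,1]$ and $\sigma_1,\dots,\sigma_k\in\{-1,1\}^p$, and set
$$
\theta(x)=\theta_0(x)+au\phi_A(x),\qquad f_Z(z\mid x)=f_{Z,0}(z\mid x)\Big\{1+a'\phi_A(x)\sum_{j\le k}\sigma_j^{\rm T}\bar\eta_j(z,x)\Big\}.
$$
For large $n$, the second function is a conditional density. The bumps have disjoint supports, and the $m_{A,j}$ have bounded Hölder norms of order $t$. The two perturbations therefore have norms at most $C_\phi\varepsilon$ in the sense of §2, and they tend to zero uniformly. For small $\varepsilon$ they define local sequences.

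Let $e_1,\dots,e_l$ be polynomials such that $\frac12\int_{-1}^1u^ie_j(u)\,du=1(i=j)$ for $0\le i\le l$. Independently across cells, give $(u,\sigma)$ the density
$$
1+n^{-1/2}\sum_{j=1}^l\frac{j!\,e_j(u)}{a^j}\,\tau^{\rm T}\Big\{m_{A,j}(x_A)+1(j\le k)\frac{\sigma_j}{a'}\Big\}\tag{A8}
$$
with respect to the uniform distribution. It integrates to one. By (A7), it is positive for $|\tau|\le\tau_0$, for some $\tau_0>0$ independent of $n$. Under the hypothesis of Theorem 2(ii), the inequalities (A7) are strict, and (A8) is eventually positive for every fixed $\tau$.

*The likelihood in one cell.* Given $X_1,\dots,X_n$, the data in different cells are independent under each mixture. Consider a cell with $n_A\ge1$ observations, and write $\phi_i=\phi_A(X_i)$. Define
$$
G_b(w)=\prod_{i:X_i\in A}\frac{f\{Y_i\mid Z_i,\beta_0+b/\sqrt n,\theta_0(X_i)+w\phi_i\}}{f\{Y_i\mid Z_i,\beta_0,\theta_0(X_i)\}},
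$$
$$
\Pi(\sigma)=\prod_{i:X_i\in A}\Big\{1+a'\phi_i\sum_{j\le k}\sigma_j^{\rm T}\bar\eta_j(Z_i,X_i)\Big\}.
$$
The cell likelihood $Q_A(b,\tau)$, relative to $P_0$, is the integral of $G_b(au)\Pi(\sigma)$ against (A8).

Let $\mathcal E_A$ be the event that $n_A$ and all the values $F_{l+1}(Y_i,Z_i)$ in the cell are at most $n^{\lambda'}$, where $\lambda'>0$ is small. On this event, and for $|w|\le a$, the derivatives of $G$ in $(w,\beta)$ of order at most $l+1$ are $O(n^{C\lambda'})$. Here $C$ depends only on $l$. Choose $\lambda'$ so small that $(a+a'+n^{-1/2})n^{C\lambda'}=O(n^{-\lambda'})$ for each of the finitely many such constants $C$ that occur.

Let $\langle\cdot\rangle$ denote the uniform average over $(u,\sigma)$, under which $u$ and $\sigma$ are independent. Taylor's formula and the definition of $e_j$ give, on $\mathcal E_A$,
$$
\begin{aligned}
\langle G_0(au)\rangle&\simeq1,& n^{1/2}\langle G_b(au)-G_0(au)\rangle&\simeq b^{\rm T}\sum_i\mathcal L_\beta(O_i),\\
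\langle\Pi\rangle&\simeq1,& j!\,a^{-j}\langle e_j(u)G_b(au)\rangle&\simeq G_0^{(j)}(0),\\
&&\langle\sigma_j\Pi\rangle/a'&\simeq\sum_i\phi_i\bar\eta_j(Z_i,X_i).
\end{aligned}
$$
The symbol $\simeq$ means equality up to $O\{(a+a'+n^{-1/2})n^{C\lambda'}\}$. Consequently, on $\mathcal E_A$,
$$
\rho_A:=\frac{Q_A(b,\tau)}{Q_A(0,0)}-1=n^{-1/2}\{b^{\rm T}D_{A,1}+\tau^{\rm T}D_{A,2}+O(n^{-\lambda'})\},\tag{A9}
$$
where
$$
D_{A,1}=\sum_i\mathcal L_\beta(O_i),\qquad D_{A,2}=\sum_{j=1}^lG_0^{(j)}(0)\Big\{m_{A,j}(x_A)+\sum_i\phi_i\bar\eta_j(Z_i,X_i)\Big\}.
$$
Let $D_A$ stack these two vectors on $\mathcal E_A$. Set $D_A=0$ off $\mathcal E_A$ and for empty cells. With a constant independent of $L$,
$$
|D_A|\le C\Big\{\sum_{i:X_i\in A}F_{l+1}(Y_i,Z_i)\Big\}^{l+1}.\tag{A10}
$$

*Summation over cells.* Write $E_*$ for expectation under $Q^n_{0,0}$ given $X_1,\dots,X_n$, and put
$$
\Xi_n=n^{-1/2}\sum_A(D_A-E_*D_A),\qquad\Omega_n=n^{-1}\sum_AE_*(D_AD_A^{\rm T}).
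$$
The summand of $\Omega_n$ for cell $A$ depends only on the $X_i$ in that cell, and by (A10) it is at most $Cn_A^{2l+2}$. The counts $n_A$ are binomial with bounded means. The Efron–Stein inequality therefore shows that each entry of $\Omega_n$ has variance $O(1/n)$. Along a subsequence, $\Omega_n$ converges in probability to a constant matrix $\Omega$.

With probability tending to one, $\max_An_A\le n^{\lambda'}$. Given such a design, Condition A2 shows that each $\mathcal E_A$ has probability $1-O(n^{-3})$ under both mixtures. Hence $E_*(\rho_A1_{\mathcal E_A})=O(n^{-3})$. Applying (A9) with $(b,\tau)$ running through a basis, we also obtain $E_*D_A=O(n^{-\lambda'})$.

There are at most $n$ nonempty cells, so the sum of the centred remainders in (A9) has conditional variance $O(n^{-2\lambda'})$. Also $\max_A|D_A|=o(n^{1/4})$ for small $\lambda'$. Chebyshev's inequality now gives
$$
\sum_A\rho_A=\binom b\tau^{\rm T}\Xi_n+o_P(1),\qquad\sum_A\rho_A^2=\binom b\tau^{\rm T}\Omega\binom b\tau+o_P(1),
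$$
and $\max_A|\rho_A|=o_P(1)$. The conditional Lindeberg theorem gives $\Xi_n\to N(0,\Omega)$. Expanding $\sum_A\log(1+\rho_A)$ proves (A6).

It remains to compare $\Omega$ with $\Omega^*$. There are $O(Ln)$ cells, and $E\{n_A^{2l+2}1(n_A\ge2)\}\le CL^{-2}$. Cells with two or more observations thus contribute $O(1/L)$ to $\Omega$. The expected fraction of observations that share a cell, or have $\phi_i\ne1$, is also $O(1/L)$.

For every other observation $G_0^{(j)}(0)=H_j$, and its coefficient in $D_{A,2}$ is $\eta_j(Z_i,X_i)+o(1)$ uniformly. The conditional law of this observation given the design approaches that under $P_0$ in total variation, uniformly, and all moments are bounded. It follows that $|\Omega-\Omega^*|\le C/L$, with $C$ independent of $L$. Taking $L$ large completes the proof. $\square$

*Proof of Theorem 2.* Regard $T_n$ as taking values in the one-point compactification. Fix $\zeta$ and apply Lemma A3. Along a further subsequence, $(T_n,\Xi_n)$ converges in distribution under $Q^n_{0,0}$ to some $(T^\zeta,\Xi)$. By Le Cam's third lemma, for continuous $\varrho$ and all allowed $(b,\tau)$,
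$$
\int\varrho(T_n)\,dQ^n_{b,\tau}\to E\Big[\varrho(T^\zeta)\exp\Big\{\binom b\tau^{\rm T}\Xi-\frac12\binom b\tau^{\rm T}\Omega\binom b\tau\Big\}\Big].\tag{A11}
$$

Put $U^\zeta=\Xi_1-\Xi_2\sim N(0,\mathcal I^\zeta)$. Let $R_b^\zeta$ be the law of $T^\zeta$ after weighting by $\exp(b^{\rm T}U^\zeta-b^{\rm T}\mathcal I^\zeta b/2)$. At $\tau=-b$, the right-hand side of (A11) equals $\int\varrho\,dR_b^\zeta$.

Let $\zeta\to0$ along a sequence for which $(T^\zeta,U^\zeta)$ converges in distribution to some $(T,U)$. Then $U\sim N(0,\mathcal I)$. The exponential weights are uniformly integrable, so for every $b$ the laws $R_b^\zeta$ converge to the law $R_b'$ of $T$ weighted by $\exp(b^{\rm T}U-b^{\rm T}\mathcal Ib/2)$. This weighting changes the law of $U$ to $N(\mathcal Ib,\mathcal I)$ and leaves the conditional law of $T$ given $U$ unchanged. That conditional law is thus a rule in the normal experiment, with laws $R_b'$.

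For part (i), the convergence of $E\varrho(T_n)$ to $\int\varrho\,dR_b$ is uniform over the supports of the priors, since otherwise it would fail along some local sequence. The right-hand side of (A11) therefore equals $\int\varrho\,dR_b$ for $|\tau|\le\tau_0$. It is real analytic in $\tau$, so it has the same value at $\tau=-b$. Hence $R_b^\zeta=R_b$ for every $\zeta$, and $R_b'=R_b$.

For part (ii), the value $\tau=-b$ is allowed in (A11). A mixture risk is at most the supremum of the risks over the support of the prior. By the portmanteau theorem, the left-hand side of the asserted inequality is at least $\int\varrho\,dR_b^\zeta$ for every $\zeta$. A second application of the portmanteau theorem shows that it is at least $\int\varrho\,dR_b'$. $\square$
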